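# Boundedly Many Decomposable Statistics Give Nearly Optimal Error Exponents for Additive Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider independent observations from arbitrary dominated families, and two hypotheses defined by $d$ additive functionals of the parameter. Suppose that some test separates the $\delta$-neighbourhoods of the hypotheses with error probabilities $\alpha$ and $\beta$. We prove that a test built from $K=O(\delta^{-6d-4})$ decomposable statistics, with minimization over the null parameter, separates the hypotheses themselves with error probabilities $C\alpha^{1-\delta}$ and $C\beta^{1-\delta}$. Here $K$ and $C$ depend only on $d$ and $\delta$. Product priors are least favourable to the same accuracy. In general $K$ must grow at least as $\delta^{-1/2}$. For multinomial goodness of fit we deduce a corresponding theorem for arbitrary cell probabilities and a class of distances that includes total variation, Hellinger, Kullback–Leibler and chi-square. It allows a factor $1+\delta$ in sample size and distance, and requires either random subsampling or a factor $\sqrt n$ in the errors.

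**MSC (2020):** 62G10, 60F10, 62C20

**Key words and phrases.** Decomposable statistic, large deviations, minimax test, least favourable prior, multinomial distribution.

## 1. Introduction

Let $\eta=(\eta_1,\dots,\eta_N)$ have the multinomial distribution $M(n,q_1,\dots,q_N)$, and consider the hypothesis $q=p$. The chi-square and log-likelihood ratio statistics
$$\chi_N^2=\sum_{m=1}^N\frac{(\eta_m-np_m)^2}{np_m},\qquad \Lambda_N=2\sum_{m=1}^N\eta_m\ln\frac{\eta_m}{np_m}$$
are *decomposable*, that is, of the form $\sum_m h_m(\eta_m)$. Large deviations of such statistics with growing $N$ were studied by Kallenberg (1985), Ivchenko and Mirakhmedov (1995) and Mirakhmedov (2016, 2022a). The purpose is to compare tests at small significance levels, as in Quine and Robinson (1985) and Mirakhmedov (2022b).

These comparisons are made inside the decomposable class. We ask how much is lost by staying in that class when the competitor is an arbitrary test.

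For fixed $N$ nothing is lost in the error exponents (Hoeffding 1965). For growing $N$, sharp answers are known in particular regimes. Huang and Meyn (2013) and Gupta and Price (2022) obtained them for testing uniformity against total variation alternatives. The closest work is that of Dang, McKelvie, Valiant and Wang (2023), on total variation alternatives with a Poisson sample size. They show that the decomposable test with the best Chernoff bound has the best exponent among all tests in the limit where the cells of a fixed $p$ are subdivided and $n$ grows proportionally. Instance-optimal sample sizes are studied by Valiant and Valiant (2017) and, at every confidence level, in *Tilt and Hide* (2026).

The same question arises in other models. Additive tests and product priors are the main tools of Gaussian minimax detection (Ingster and Suslina 2003). Affine tests are nearly optimal for convex hypotheses in certain observation schemes (Goldenshluger, Juditsky and Nemirovski 2015). Under suitable conditions, additive estimators of additive functionals are nearly optimal (Valiant and Valiant 2011; Polyanskiy and Wu 2019).

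We prove one non-asymptotic theorem for all dominated product models. It needs no convexity, smoothness, moment or negligibility condition. Both hypotheses may be composite, and the loss in the exponents is an arbitrarily small fraction. To reach this accuracy one must in general use several decomposable statistics, but their number does not depend on the dimension.

Mirakhmedov (2016) compares a sum of dependent terms with a sum of independent ones through cumulants. Our Main Lemma makes a comparison of this kind through relative entropy. It borrows conditioning on an error event from Csiszár (1984), colour coding from Alon, Yuster and Zwick (1995), and the energy increment argument from the proofs of regularity lemmas. Its last step is the minimax duality behind growth-optimal e-values (Grünwald, de Heide and Koolen 2024).

Section 2 states the results and Section 3 proves them. Auxiliary facts are in the Appendix. We write $D(\cdot\|\cdot)$ for relative entropy. A test is a measurable function $\psi$ with values in $[0,1]$, the probability of rejection.

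## 2. Results

**2.1. Independent observations.** Let $X=(X_1,\dots,X_N)$ have distribution $P_\theta=\bigotimes_m P_{m,\theta_m}$. For each $m$, assume that the family $\{P_{m,t}\}$ is dominated by a $\sigma$-finite measure. Let $g_\theta$ be the resulting density of $P_\theta$.

Let $\Theta^0=\prod_m\Theta_m^0$ and $\Theta^1=\prod_m\Theta^1_m$ be arbitrary product sets of parameters. Given functions $\varphi_{i,m}\ge0$, define $\Phi=(\Phi_1,\dots,\Phi_d)$ by
$$\Phi_i(\theta)=\min\Big\{1,\sum_{m=1}^N\varphi_{i,m}(\theta_m)\Big\}.$$
For closed sets $B_0,B_1\subset[0,1]^d$ the hypotheses are
$$H_j=\{\theta\in\Theta^j:\Phi(\theta)\in B_j\},\qquad j=0,1.$$
Let $B^\delta$ be the closed $\delta$-neighbourhood of $B$ in the maximum norm, and define $H_j^\delta$ with $B_j^\delta$ in place of $B_j$.

A decomposable statistic is now a sum
$$R(\theta,X)=\sum_{m=1}^N h_m(\theta_m,X_m)$$
with real-valued $h_m$. As in $\chi^2_N$, the $m$th term involves only the $m$th observation and its own hypothesized parameter. We call $R$ *normalized* if $\int e^{h_m(t,x)}P_{m,t}(dx)\le1$ for all $m$ and $t\in\Theta_m^0$. We consider tests of minimum chi-square type:
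$$\text{accept }H_0\iff \max_{k\le K}R_k(\theta,X)<\tau\ \text{ for some }\theta\in H_0\text{ with }g_\theta(X)>0. \tag{2.1}$$
If $H_0$ is uncountable, the union over $\theta$ is understood as an essential union. This is a countable subunion that contains each of the sets up to a null set.

**Theorem 2.1.** *Let $d\ge1$ and $0<\delta<1$. There are constants $K\le C_0(d)\delta^{-6d-4}$ and $C=C(d,\delta)$ with the following property. Let $0<\alpha,\beta<1$. Suppose that for every pair of finitely supported product priors, $\Pi_0$ on $\Theta^0$ and $\Pi_1$ on $\Theta^1$, there is a test $\psi$ with*
$$\int_{H_0^\delta}E_\theta\psi\,d\Pi_0\le\alpha,\qquad\int_{H_1^\delta}E_\theta(1-\psi)\,d\Pi_1\le\beta. \tag{2.2}$$
*Then some test $\psi^*$ of the form (2.1), with normalized statistics, satisfies*
$$\sup_{H_0}E_\theta\psi^*\le C\alpha^{1-\delta},\qquad \sup_{H_1}E_\theta(1-\psi^*)\le C\beta^{1-\delta}. \tag{2.3}$$
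*In particular, (2.3) holds if any test of $H_0^\delta$ against $H_1^\delta$ has maximal error probabilities at most $\alpha$ and $\beta$.*

**Remark 2.1.** The theorem also says that product priors are nearly least favourable. If no test achieves (2.3), then there are two product priors which, conditioned on $H_0^\delta$ and $H_1^\delta$, cannot be separated with errors $\alpha$ and $\beta$.

**Corollary 2.1** (simple hypothesis). *Let $H_0$ consist of one product measure $P$, and let $P_\theta\ll P$ for all $\theta$. Let $\varphi_m\ge0$, $\varepsilon>0$ and $0<\delta<1$. Suppose that some test has errors at most $\alpha,\beta$ against $\sum_m\varphi_m(\theta_m)\ge\varepsilon$. Then a test with rejection region*
$$\max_{k\le K}\sum_m h_{k,m}(X_m)\ge\tau \tag{2.4}$$
*has errors at most $C(\delta)\alpha^{1-\delta}$ and $C(\delta)\beta^{1-\delta}$ against $\sum_m\varphi_m(\theta_m)\ge(1+\delta)\varepsilon$. Here $K\le C_0\delta^{-10}$ with an absolute constant $C_0$.*

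**Corollary 2.2** (estimation). *Let $\Theta^0=\Theta^1$ and let $B\subset[0,1]^d$ be closed. Suppose that an estimator $T$ satisfies $P_\theta\{|T-\Phi_1(\theta)|>\varepsilon\}\le\alpha$ whenever $\Phi(\theta)\in B^\delta$. Then there is an estimator $T^*$, determined by at most $1+1/\delta$ tests of the form (2.1), such that*
$$P_\theta\{|T^*-\Phi_1(\theta)|>\varepsilon+3\delta\}\le C(d,\delta)\alpha^{1-\delta}\quad\text{whenever }\Phi(\theta)\in B.$$

**Remark 2.2.** The functionals may be scaled freely. For instance, the alternative
$$\sum|\theta_m|^r\ge\varepsilon,\qquad \sum a_m\theta_m^2\le M,\qquad \#\{m:\theta_m\ne0\}\le s$$
is covered with $d=3$ and $B_1=\{1\}\times[0,1/2]^2$. Passing to $H_1^\delta$ changes $\varepsilon,M,s$ by the factors $1-\delta$, $1+2\delta$, $1+2\delta$, whatever their sizes.

**2.2. Multinomial goodness of fit.** Let all $p_m>0$ and put $I_f(q)=\sum_mp_mf(q_m/p_m)$. We assume that $f\ge0$ is continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$. We also assume that, for some $r\ge1$ and $c_f\ge1$,
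$$(1-x)^r\le c_ff(x)\ \text{ on }[0,1],\qquad x|f'(x)|\le c_f\big(f(x)+f(x)^{1-1/r}\big)\ \text{ a.e.}, \tag{2.5}$$
with the convention $0^0=1$. Total variation satisfies (2.5) with $r=1$. The functions $(x-1)^2$, $x\ln x-x+1$ and $(\sqrt x-1)^2$ satisfy it with $r=2$, as does every power divergence of index greater than $-1$.

**Theorem 2.2.** *Assume (2.5) and let $0<\delta<1$. There are $K$ and $C$, depending only on $c_f$ and $\delta$, such that the following holds for all $N$, $p$, $\varepsilon>0$ and $n\ge(1+\delta)n_0$. Suppose that a test of $q=p$ based on $n_0\ge1$ observations has errors at most $\alpha,\beta$ against $I_f(q)\ge\varepsilon$. Then a test with rejection region*
$$\max_{k\le K}\sum_mh_{k,m}(\eta_m)\ge\tau, \tag{2.6}$$
*based on $n$ observations, has errors at most $C\sqrt n\,\alpha^{1-\delta}$ and $C\sqrt n\,\beta^{1-\delta}$ against $I_f(q)\ge(1+\delta)\varepsilon$.*

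*The factors $\sqrt n$ can be omitted if the counts are taken from the first $M\le n$ observations, where $M$ is a suitable random number independent of the data.*

**Corollary 2.3.** *In the setting of Theorem 2.2, fix $f$, let $n_0\to\infty$ and $\alpha,\beta\to0$, and let $N,p,\varepsilon$ vary arbitrarily. Let $K\to\infty$ arbitrarily slowly. Then tests (2.6), computed from a random subsample of $(1+o(1))n_0$ observations, have errors at most $\alpha^{1-o(1)}$ and $\beta^{1-o(1)}$ against $I_f(q)\ge(1+o(1))\varepsilon$. No subsampling is needed if $\ln n_0=o(\min\{\ln(1/\alpha),\ln(1/\beta)\})$.*

No relation between $n$ and $N$ is assumed, and there is no condition on $\min p_m$ or $\max p_m$ beyond positivity.

**2.3. The number of statistics.** One statistic does not suffice in Corollary 2.1. Nor does any fixed number as $\delta\to0$.

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. For every $K\ge1$ and $\delta=cK^{-2}$ there is a sequence of finite models as in Corollary 2.1, with $N+1$ observations and $\varepsilon=1$, such that, as $N\to\infty$:*

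1. *some test has level at most $e^{-N+o(N)}$ and second kind error $o(1)$ against $\sum\varphi_m\ge1$;*
2. *for large $N$, every test (2.4) with power at least $1/2$ against all alternatives with $\sum\varphi_m\ge1+\delta$ has level at least $e^{-(1-2\delta)N}$.*

**Remark 2.3.** The number of statistics needed in Corollary 2.1 therefore lies between the orders $\delta^{-1/2}$ and $\delta^{-10}$. We do not determine the exact power, or the number needed in the multinomial model. The constants $C$ given by the proof are very large. The functions $h_{k,m}$ come from a concave maximization problem and are not given in closed form.

## 3. Proofs

For the multinomial application we let $\varphi_{i,m}(t,x)\ge0$ depend measurably on the observation as well. Put
$$\Phi_i(\theta,x)=\min\Big\{1,\sum_m\varphi_{i,m}(\theta_m,x_m)\Big\}.$$
In the Main Lemma and its proof, $C$ denotes constants that depend only on $d$ and $\delta$.

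**Main Lemma.** *Suppose that for every pair of finitely supported product priors $\Pi_0$ on $\Theta^0$ and $\Pi_1$ on $\Theta^1$ there is a test $\psi$ with*
$$\int E_u[\psi;\,\Phi(u,X)\in B_0^\delta]\,\Pi_0(du)\le\alpha,\qquad\int E_\theta[1-\psi;\,\Phi(\theta,X)\in B_1^\delta]\,\Pi_1(d\theta)\le\beta. \tag{3.1}$$
*Then there are $K\le C_0(d)\delta^{-6d-4}$ normalized statistics $R_k$ and a threshold $\tau=(1-\delta)\ln(1/\alpha)-C$ with the following property. If $A^*$ is the essential union over $u\in\Theta^0$ of the sets*
$$A_u=\{x:\ g_u(x)>0,\ \Phi(u,x)\in B_0,\ \max_kR_k(u,x)<\tau\},$$
*then*
$$P_\theta\{X\in A^*,\ \Phi(\theta,X)\in B_1\}\le C\beta^{1-\delta}\quad\text{for all }\theta\in\Theta^1. \tag{3.2}$$

**Proof.** The first lemma replaces a dependent vector by one that has the same marginals and lies within bounded relative entropy of independence. The new vector approximately retains the sum of the large terms and averages out the small ones.

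**Lemma 3.1.** *Let $Z_1,\dots,Z_N$ be arbitrarily dependent random elements and let $0<s,\gamma<1$. Let $Y_{i,m}=y_{i,m}(Z_m)\ge-s$ for $i=0,\dots,2d$. Suppose that there are $c_i\in[0,3]$ such that*
$$s\sum_{i,m}P\{Y_{i,m}>s\}\le\gamma, \tag{3.3}$$
*and, for each $i$,*
$$\sum_mE\min(Y_{i,m},s)^2\le\gamma^2,\qquad E\Big|\sum_m(Y_{i,m}-s)_+-c_i\Big|\le\gamma. \tag{3.4}$$
*Then there is a vector $Z'$ with the same marginals as $Z$ such that*
$$D\Big(\mathcal L(Z')\,\Big\|\bigotimes_m\mathcal L(Z_m)\Big)\le C(d,s,\gamma)$$
*and, for each $i$,*
$$E\Big|\sum_m\big(y_{i,m}(Z'_m)-EY_{i,m}\big)\Big|\le50d\gamma .$$

**Proof.** Let $S=\{m:Y_{i,m}>s\text{ for some }i\}$. By (3.3), $E|S|\le\gamma/s$, so $P\{|S|>1/s\}\le\gamma$. Colour the indices independently and uniformly with $J_0=\lceil\gamma^{-1}s^{-2}\rceil$ colours. By averaging, some fixed colouring gives two elements of $S$ the same colour with probability at most $2\gamma$. We fix this colouring.

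Let $\mathcal B$ be the event that two elements of $S$ share a colour or that $\sum_m(Y_{i,m}-s)_+>4$ for some $i$. By (3.4), $P(\mathcal B)\le(2d+3)\gamma$.

Define labels $L_m$ as follows. If $m\in S$ and $\mathcal B$ does not occur, $L_m$ is the vector $((Y_{i,m}-s)_+)_i$ rounded down to multiples of $\gamma/J_0$. Otherwise $L_m=\varnothing$. The number $J_1$ of possible labels depends only on $d,s,\gamma$. Each colour $l$ carries at most one non-empty label. Call that label $T_l$, and put $T_l=\varnothing$ if there is none.

Construct $Z'$ in three stages.

1. Draw $T'$ from the joint law of $T=(T_l)$.
2. Independently for each colour $l$, draw its labels $L'_m$ from the joint law of the labels of that colour given $T_l=T'_l$.
3. Put $Z_m'=Z_m^{L_m'}$. Here the variables $Z_m^\ell$ are independent of each other and of everything above, and $Z_m^\ell$ has the law of $Z_m$ given $L_m=\ell$.

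Each pair $(L_m',Z_m')$ then has the law of $(L_m,Z_m)$.

Put $\pi_m=P\{L_m\ne\varnothing\}$. Within a colour the events $\{L_m\neq\varnothing\}$ are disjoint. Hence the sum of the Shannon entropies of its labels exceeds their joint entropy by at most
$$-\sum(1-\pi_m)\ln(1-\pi_m)\le\sum\pi_m\le1,$$
where the sums run over that colour. Conditioning on $T_l$ lowers the joint entropy by at most $\ln J_1$, and the colours are independent given $T'$. Therefore
$$D\Big(\mathcal L(L')\,\Big\|\bigotimes\mathcal L(L_m)\Big)\le J_0(1+\ln J_1).$$
The entropy bound for $Z'$ follows by data processing.

Now fix $i$ and write $y=(y-s)_++\min(y,s)$. We treat the two parts separately.

For both $Z$ and $Z'$, the sum of the first parts over indices with empty label has expectation
$$E\Big[\sum_m(Y_{i,m}-s)_+;\mathcal B\Big]\le\gamma+3P(\mathcal B)\le(6d+10)\gamma.$$
The sum over the remaining indices is within $\gamma$ of the sum of the $i$th components of the non-empty $T_l$, respectively $T'_l$. Since $T$ and $T'$ have the same law, (3.4) shows that $\sum_m(y_{i,m}(Z_m')-s)_+$ is within $(12d+24)\gamma$ of its mean in $L^1$.

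For the second parts take fresh independent labels $L_m^*$ distributed as $L_m$, and put $Z_m^*=Z_m^{L_m^*}$. The $Z_m^*$ are independent and have the given marginals. By (3.4), the sum of their second parts has standard deviation at most $\gamma$. Also $Z_m^*=Z_m'$ whenever $L_m^*=L_m'=\varnothing$. So the sums for $Z^*$ and $Z'$ differ in $L^1$ by at most $2s\cdot2E|S|\le4\gamma$. The total is $(12d+29)\gamma\le50d\gamma$. ∎

We return to the Main Lemma. Put $a=\ln(1/\alpha)$, $b=\ln(1/\beta)$ and
$$\gamma=\frac{\delta^2}{1800d^2},\qquad J=\lceil40d/\gamma\rceil,\qquad s_j=\gamma^22^{-j-1},\qquad t_j=bs_j\quad(1\le j\le J+1).$$
We may assume that $b$ exceeds any given constant depending on $d,\delta$. Otherwise (3.2) is trivial and we take $R_1=0$. In particular we assume $t_{J+1}\ge4/\delta$. Fix a partition of $[0,1]^{2d}$ into $\lceil2/\delta\rceil^{2d}$ boxes with sides at most $\delta/2$.

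A *configuration* consists of a parameter $\theta\in\Theta^1$, an event $A$ with $P_\theta(A)>0$, and a measurable map $u:A\to\Theta^0$ with finitely many values. We require that for some finite $M$ and all $x\in A$,
$$\Phi(\theta,x)\in B_1,\qquad\Phi(u(x),x)\in B_0,\qquad g_\theta(x)\le Mg_{u(x)}(x). \tag{3.5}$$

Given a configuration, write $\ell(A)=-\ln P_\theta(A)$ and $\mu=P_\theta(\cdot\mid A)$. Let $w_m=d\mu_m/dP_{m,\theta_m}$ be the density of the $m$th marginal, and put $V_m=\ln w_m(X_m)$. With $\lambda(w)=w\ln w-w+1$, Assertion 1 gives
$$\sum_mE_\mu V_m=\sum_m\int\lambda(w_m)\,dP_{m,\theta_m}\le\ell(A). \tag{3.6}$$

For $1\le i\le d$ put
$$Y_{i,m}=\frac{\varphi_{i,m}(\theta_m,X_m)}{\max\{1,\sum_l\varphi_{i,l}(\theta_l,X_l)\}},$$
so that $\sum_mY_{i,m}=\Phi_i(\theta,X)$. Define $Y_{d+i,m}$ in the same way with $u(X)$ in place of $\theta$. For a given $s$ put $Y_{0,m}=\max(V_m/b,-s)$.

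A *type* consists of a number $s\in\{s_1,\dots,s_J\}$, a box $\Delta$ of the partition, and numbers $c_0,\dots,c_{2d}\in J^{-1}\mathbb Z\cap[0,3]$. The number of types is
$$J(3J+1)^{2d+1}\lceil2/\delta\rceil^{2d}\le C_0(d)\delta^{-6d-4}.$$
A configuration *has this type* if, under $\mu$, conditions (3.3) and (3.4) hold and
$$\big(\Phi(\theta,X),\Phi(u(X),X)\big)\in\Delta\ \text{ a.s.},\qquad\sum_mE_\mu Y_{0,m}\le1-\delta/3. \tag{3.7}$$

**Lemma 3.2.** *If a configuration satisfies $P_\theta(A)\ge\beta^{1-\delta}$, then its restriction to some event $A'\subset A$ has a type.*

**Proof.** For $i\ge1$ let $G_{i,j}(x)=\sum_m(Y_{i,m}-s_j)_+\in[0,1]$. By the pigeonhole principle there is $A_0\subset A$ with
$$\ell_0:=\ell(A_0)\le(1-\delta)b+C\le b$$
on which both the box in (3.7) and all the integers $\lfloor JG_{i,j}\rfloor$ are constant. Fix $x_0\in A_0$.

Let $F_t(w)=\int_0^w(\ln z-t)_+dz$. This function is convex, and $0\le F_t\le\lambda$ for $t\ge0$. For events $A'\subset A_0$ of positive probability define
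$$\Psi_j(A')=\sum_m\int F_{t_j}(w_m)\,dP_{m,\theta_m},$$
where the $w_m$ are the marginal densities for $A'$. With $\kappa=1+4/\delta$ put
$$e_j=\sup_{A'\subset A_0}\big\{\Psi_j(A')-\kappa(\ell(A')-\ell_0)\big\}.$$
By (3.6), $0\le e_1\le\dots\le e_{J+1}\le\ell_0\le b$. The numbers $G_{i,j}(x_0)$ also increase with $j$. So for some $j\le J$,
$$\frac{e_{j+1}-e_j}{b}+\sum_{i=1}^{2d}\big(G_{i,j+1}(x_0)-G_{i,j}(x_0)\big)\le\frac{2d+1}J. \tag{3.8}$$
Put $s=s_j$ and $t=t_j$, and choose $A'$ that attains $e_j$ within $1$. From now on $\mu$ and $V_m$ refer to $A'$.

*Condition (3.7).* Since $\Psi_j(A')\le\ell(A')$ and $e_j\ge0$, we have $(\kappa-1)(\ell(A')-\ell_0)\le\ell_0+1$. Hence $\ell(A')\le(1-\delta/2)b$. By (3.6) and Assertion 3,
$$\sum_mE_\mu Y_{0,m}\le\Big(1+\frac1{2t}\Big)\frac{\ell(A')}b\le1-\frac\delta3 .$$

*Condition (3.3).* For $w>e^t$, integration over $[w/e,w]$ gives $F_{t/2}(w)-F_t(w)\ge wt/8$. Therefore
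$$t\sum_m\mu\{V_m>t\}\le8\big(\Psi_{j+1}(A')-\Psi_j(A')\big)\le8(e_{j+1}-e_j+1).$$
For $i\ge1$ we have on $A_0$
$$\tfrac s2\,\#\{m:Y_{i,m}>s\}\le G_{i,j+1}-G_{i,j}\le G_{i,j+1}(x_0)-G_{i,j}(x_0)+2/J .$$
By (3.8), the left side of (3.3) is at most $(24d+8)/J+8/b\le\gamma$.

*Condition (3.4).* The sum of second moments is at most $s$ for $i\ge1$. For $i=0$ it is at most $3t\ell(A')/b^2\le3s\le\gamma^2$, by Assertion 3. The second inequality in (3.4) holds for $i\ge1$ by the choice of $A_0$.

It remains to consider $W=\sum_m(V_m-t)_+$. For $z>0$ let $A''=A'\cap\{W>E_\mu W+z\}$, and suppose that $\mu(A'')>0$. The tangent inequality for the convex function $F_t$ and the choice of $A'$ give
$$z\le E_\mu[W\mid A'']-E_\mu W\le\Psi_j(A'')-\Psi_j(A')\le1+\kappa\ln\frac1{\mu(A'')}.$$
Thus $\mu(A'')\le e^{-(z-1)/\kappa}$, and so
$$E_\mu|W-E_\mu W|=2E_\mu(W-E_\mu W)_+\le2(1+\kappa).$$
Assertion 3 and (3.6) also give $E_\mu W\le3b$. Let $c_0$ be $E_\mu W/b$ rounded down to a multiple of $1/J$. Then $E_\mu|W/b-c_0|\le2(1+\kappa)/b+1/J\le\gamma$. ∎

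To a configuration we attach the vector $\nu=(\nu_1,\dots,\nu_N)$, where $\nu_m$ is the law of $(u_m(X),X_m)$ under $\mu$. For a type $k$, let $\mathcal C_k$ be the set of finite convex combinations of the vectors attached to configurations of that type.

For $\nu\in\mathcal C_k$ let $\pi_m$ be the first marginal of $\nu_m$, which has finite support, and put $\bar\nu_m(dt,dx)=\pi_m(dt)P_{m,t}(dx)$. Since each map $u$ has finitely many values, (3.5) shows that $\nu_m$ has a bounded density with respect to $\bar\nu_m$.

**Lemma 3.3.** *Every $\nu\in\mathcal C_k$ satisfies $\sum_mD(\nu_m\|\bar\nu_m)\ge(1-\delta)a-C$.*

**Proof.** Choose a configuration $I$ at random with the weights of the convex combination, and then draw $X$ from its measure $\mu^I$. Put
$$Z_m=\big(I,X_m,u_m(X),Y_{0,m},\dots,Y_{2d,m}\big).$$
Conditions (3.3), (3.4) and (3.7) are preserved by mixing configurations of one type. Let $Q'$ be the law given by Lemma 3.1, and let $Q^*$ be the product of its marginals. Then $D(Q'\|Q^*)\le C$.

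Under either law each coordinate has its own index $I_m$. Write $\theta'=(\theta_m^{I_m})_m$, and write $X'$, $u'$, $Y'$ for the other components. Under $Q^*$ the laws $\Pi_1$ of $\theta'$ and $\Pi_0$ of $u'$ are finitely supported product priors. Let $\psi$ be the corresponding test in (3.1).

Let $\Gamma$ be the event that all $2d+1$ sums $\sum_mY'_{i,m}$ lie within $\delta/6$ of their means. By Lemma 3.1 and Markov's inequality,
$$Q'(\Gamma)\ge1-900d^2\gamma/\delta=1-\delta/2.$$
We claim that on $\Gamma$, almost surely under either law,
$$\sum_m\ln w_m^{I_m}(X_m')\le(1-\delta/6)b,\qquad\Phi(\theta',X')\in B_1^\delta,\qquad\Phi(u',X')\in B_0^\delta. \tag{3.9}$$
The first statement follows from (3.7).

For the second, fix $1\le i\le d$. The mean of $\sum_mY'_{i,m}$ lies in the side $\Delta_i$ of the box. If $1\notin\Delta_i$, then $Y_{i,m}=\varphi_{i,m}(\theta^I_m,X_m)$ almost surely. This identity involves only $Z_m$, so it persists under $Q'$ and $Q^*$. If $1\in\Delta_i$, we use instead the inequalities $Y_{i,m}\le\varphi_{i,m}(\theta^I_m,X_m)$ and $\Phi_i\le1$. In both cases $\Phi_i(\theta',X')$ is within $\delta/6$ of $\Delta_i$. The same argument applies to $u'$. Since $\Delta$ meets $B_1\times B_0$, (3.9) follows.

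Under $Q^*$, given $(I_m)_m$, the vector $X'$ has density $\prod_mw_m^{I_m}$ with respect to $P_{\theta'}$. So (3.9) and (3.1) give
$$E_{Q^*}[1-\psi(X');\Gamma]\le e^{(1-\delta/6)b}\beta=e^{-\delta b/6}.$$
By Assertion 1, for large $b$,
$$E_{Q'}[1-\psi(X');\Gamma]\le\frac{6(C+\ln2)}{\delta b}\le\frac\delta2 .$$
Consequently
$$E_{Q'}[\psi(X');\Phi(u',X')\in B_0^\delta]\ge1-\delta.$$
Under $\bigotimes\bar\nu_m$ the same expectation is at most $e^{-a}$, by (3.1). A second application of Assertion 1 yields
$$(1-\delta)a\le D\Big(\mathcal L_{Q'}(u',X')\,\Big\|\bigotimes\bar\nu_m\Big)+\ln2\le D(Q'\|Q^*)+\sum_mD(\nu_m\|\bar\nu_m)+\ln2 .\qquad∎$$

We now construct one statistic for each type $k$ with $\mathcal C_k\ne\varnothing$. For the other types we put $R_k=0$. Let $\mathcal V$ be the product, over $m$ and $t\in\Theta_m^0$, of the sets
$$\{v\in L^2(P_{m,t}):\ v\ge(N+1)^{-1/2},\ \|v\|_2\le1\}.$$
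It is convex, and it is compact in the product of the weak topologies.

The function
$$U(v,\nu)=2\sum_m\int\ln v_{m,t}(x)\,\nu_m(dt,dx)$$
is affine in $\nu\in\mathcal C_k$ and concave in $v$. For fixed $\nu$ it depends on finitely many factors of $\mathcal V$. It is norm continuous in them, because $d\nu_m/d\bar\nu_m$ is bounded. Hence it is weakly upper semicontinuous in $v$.

Given $\nu$, take
$$v^2_{m,t}(x)=\frac{1+N\,(d\nu_m/d\bar\nu_m)(t,x)}{N+1}$$
for $t$ in the support of $\pi_m$, and $v_{m,t}=1$ otherwise. Then $U(v,\nu)\ge\sum_mD(\nu_m\|\bar\nu_m)-1$. By Lemma 3.3 and Assertion 2, a single $v$ satisfies
$$U(v,\nu)\ge\tau:=(1-\delta)a-C-1\quad\text{for all }\nu\in\mathcal C_k.$$
Put $h_{k,m}(t,x)=2\ln v_{m,t}(x)$. The resulting statistic $R_k$ is normalized, and
$$E_\mu R_k(u(X),X)\ge\tau\quad\text{for every configuration of type }k. \tag{3.10}$$

Finally, write $A^*=\bigcup_lA_{u^l}$ as a countable union, and let $u(x)$ be the first $u^l$ with $x\in A_{u^l}$. Suppose that the probability in (3.2) exceeds $\beta^{1-\delta}$. Restrict that event to the points with $l\le M$ and $g_\theta(x)\le Mg_{u(x)}(x)$. For large $M$ this gives a configuration of probability at least $\beta^{1-\delta}$. By Lemma 3.2, some restriction of it has a type $k$. But $R_k(u(x),x)<\tau$ at every point of that restriction, which contradicts (3.10). The Main Lemma is proved. ∎

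**Remark 3.1.** Suppose that the families, the parameter sets and the functions $\varphi_{i,m}$ do not depend on $m$. Then permuting coordinates preserves types, so (3.10) still holds when $h_{k,m}$ is replaced by $N^{-1}\sum_lh_{k,l}$. Normalization is preserved by Jensen's inequality. The statistics can therefore be taken symmetric. This applies in Theorem 2.2 when the cells are equiprobable.

**Proof of Theorem 2.1.** When the $\varphi_{i,m}$ do not depend on $x$, condition (3.1) is (2.2) and $A^*$ is the acceptance region of (2.1). So (3.2) bounds the second kind error. For $\theta\in H_0$, independence and normalization give $E_\theta e^{R_k(\theta,X)}\le1$. The first kind error is therefore at most $Ke^{-\tau}\le C\alpha^{1-\delta}$. ∎

**Proof of Corollary 2.1.** Apply Theorem 2.1 with $d=1$, accuracy $\delta/2$, functions $\varphi_m/((1+\delta)\varepsilon)$, $B_0=[0,1]$ and $B_1=\{1\}$. Note that $(1-\delta/2)(1+\delta)\ge1$. The set where the density of $P$ vanishes is null under every $P_\theta$, so (2.1) reduces to (2.4). ∎

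**Proof of Corollary 2.2.** For $z\in\delta\mathbb Z\cap[0,1]$ take
$$B_0=B\cap\{y_1\le z-\varepsilon-2\delta\},\qquad B_1=B\cap\{y_1\ge z+\varepsilon+2\delta\}.$$
The test $1\{T>z\}$ separates $H_0^\delta$ and $H_1^\delta$ with errors at most $\alpha$. Replace it by the test of Theorem 2.1. Let $T^*$ be the largest $z$ at which the new test rejects, or $0$ if there is none. If none of these tests errs, then $\Phi_1-\varepsilon-3\delta\le T^*\le\Phi_1+\varepsilon+2\delta$. ∎

**Proof of Theorem 2.2.** Take an integer $n'$ with $(1+\delta/2)n_0\le n'\le n$, and put
$$\varepsilon_1=(1+\delta)\varepsilon,\qquad\sigma=\min\{1,(c_f\varepsilon_1)^{1/r}\},\qquad\omega=\delta/(100c_f^2).$$
We apply the Main Lemma with accuracy $\omega$ to independent $X_m\sim Poi(n'\theta_m)$, with $\Theta_m^0=\{p_m\}$ and $\Theta_m^1=[0,\infty)$. The functions $\varphi_{1,m}(t,x),\dots,\varphi_{4,m}(t,x)$ are
$$\frac x{n'},\qquad\frac{p_mf(t/p_m)}{\varepsilon_1},\qquad\frac{(t-p_m)_+}{2\sigma},\qquad\frac{(p_m-t)_+}{2\sigma}.$$
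Let $B_0=[0,1]^4$ and
$$B_1=\{y\in[0,1]^4:\ y_1=y_2=1,\ y_3=y_4\le1/(2\sigma)\}.$$
If $q$ is a probability vector with $I_f(q)\ge\varepsilon_1$, and if $\sum x_m\ge n'$, then $\Phi(q,x)\in B_1$.

Conversely, let $\Phi(\theta,x)\in B_1^\omega$ and $S=\sum\theta_m>0$. Then $\sum x_m\ge(1-\omega)n'\ge n_0$ and $|\Phi_3-\Phi_4|\le2\omega$. We show that
$$I_f(\theta/S)\ge\varepsilon. \tag{3.11}$$

Suppose first that $\Phi_3<1$ and $\Phi_4<1$. Then $|S-1|\le4\omega\sigma$, so $|\ln S|\le8\omega\sigma$. Put
$$F(z)=\varepsilon_1^{-1}\sum p_mf(e^{-z}\theta_m/p_m).$$
We have $F(0)\ge1-\omega$. By (2.5) and Jensen's inequality,
$$|F'|\le c_f\big(F+\varepsilon_1^{-1/r}F^{1-1/r}\big)\quad\text{a.e.}$$
Thus $|(\ln F)'|\le3c_f^2/\sigma$ as long as $F\ge1/2$. It follows that
$$F(\ln S)\ge(1-\omega)e^{-24c_f^2\omega}\ge1-\delta/4,$$
which gives (3.11).

Suppose next that $\Phi_3=1$ or $\Phi_4=1$. By the definition of $B_1$ this forces $\sigma<1$. Both $\sum(\theta_m-p_m)_+$ and $\sum(p_m-\theta_m)_+$ are at least $\sigma$. At least one of these sums does not decrease when $\theta$ is replaced by $q=\theta/S$, and for $q$ they are equal. So, by Jensen's inequality and (2.5),
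$$c_f\varepsilon_1=\sigma^r\le\Big(\sum p_m(1-q_m/p_m)_+\Big)^r\le c_fI_f(q).$$
This proves (3.11).

Define a test $\psi$ in the Poisson model as follows. If $\sum X_m<n_0$, accept. Otherwise choose $n_0$ of the observations at random and apply the given test to them. Their counts have the law $M(n_0,\theta/S)$. By (3.11), $\psi$ satisfies (3.1) for all priors. The point $\theta=0$ contributes nothing, since then $\Phi_1=0$ almost surely.

The Main Lemma and Markov's inequality now give a region of the form (2.6) such that, in the Poisson model,
$$P_p\{\text{reject}\}\le C\alpha^{1-\delta},\qquad P_q\Big\{\text{accept},\ \sum X_m\ge n'\Big\}\le C\beta^{1-\delta}$$
for every probability vector $q$ with $I_f(q)\ge\varepsilon_1$.

For the first claim take $n'=n$ and condition on $\sum X_m=n$. This event has probability at least $1/(e\sqrt n)$, and the conditional law is multinomial.

For the second claim take $n'=\lceil(1+\delta/2)n_0\rceil$, and let $M$ have the law $Poi(n')$ conditioned on $[n',n]$. The probability of this interval is positive for each $n_0$, and by the central limit theorem it is at least $1/3$ when $n_0$ exceeds a constant depending on $\delta$. It is therefore bounded below by some $c(\delta)>0$. The counts of the first $M$ observations have the law of $X$ given $n'\le\sum X_m\le n$, and the claim follows. ∎

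**Proof of Corollary 2.3.** Apply Theorem 2.2 with $n=\lceil(1+\delta)n_0\rceil$. Let $\delta\to0$ so slowly that the number of statistics does not exceed the prescribed $K$ and $\ln C=o(\min\{\ln(1/\alpha),\ln(1/\beta)\})$. ∎

**Proof of Theorem 2.3.** Below $c_1,c_2,\dots$ are positive absolute constants. On three letters let
$$Q_r=\tfrac13\,(1-r/2,\ 1,\ 1+r/2),\qquad l_r=\ln(Q_r/Q_0),\qquad D_r=D(Q_r\|Q_0).$$
Put $r_j=\frac14+\frac j{4(K+1)}$ for $j=1,\dots,K+1$.

Under the hypothesis, $X_1,\dots,X_N$ have law $Q_0$. The additional observation $X_0$ equals $j$ with probability $e^{-N(1-D_{r_j})}$, and otherwise equals $0$.

Under an alternative, $X_0=\theta_0\in\{1,\dots,K+1\}$ surely, and $X_m\sim Q_{\theta_m}$ with $\theta_m\in\{0,1\}$ for $m\ge1$. Take $\varphi_0(j)=1-r_j$ and $\varphi_m(\theta_m)=\theta_m/N$.

For part 1, reject when $X_0=j\ge1$ and $\sum_{m\ge1}l_{r_j}(X_m)\ge ND_{r_j}-N^{3/4}$. By Markov's inequality the level is at most $(K+1)e^{-N+N^{3/4}}$. If $\theta_0=j$ and $\sum\varphi_m\ge1$, then at least $Nr_j$ of the $\theta_m$ equal $1$. The sum then has mean at least $ND_{r_j}$ and variance $O(N)$, so the second kind error tends to zero.

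For part 2, put $r_j'=r_j+2\delta$, which is at most $3/4$ if $c$ is small. Take $\theta_0=j$ and let the other $\theta_m$ be independent Bernoulli variables with mean $r'_j$. Then $\sum\varphi_m\ge1+\delta$ with probability tending to one. So when $X_0=j$ and the other observations are independent with law $Q_{r'_j}$, one of the $K$ statistics reaches $\tau$ with probability at least $1/(3K)$. There are $K+1$ values of $j$, so the same statistic $\sum h_m(X_m)$ does this for two of them.

Project functions on the three letters to the plane of vectors with zero sum. For $r\in[1/4,3/4]$ the projection of $l_r$ has norm bounded below, and the ratio $\ln(1+r/2)/\ln(1-r/2)$ has non-vanishing derivative. Hence the lines spanned by the two vectors $l_{r'_j}$ form an angle of at least $c_1/K$. Each $h_m$ is therefore constant or forms an angle of at least $c_1/(2K)$ with one of these lines. One line serves in this way for at least $N/2$ indices $m$. Fix its $j$ and write $Q=Q_{r_j'}$.

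For each of these indices there is a unit vector $z_m$ with zero sum such that
$$\langle z_m,h_m\rangle=0,\qquad\langle z_m,l_{r_j'}\rangle\le-c_2/K.$$
By Taylor's formula, for small $c_3$ the distribution $\tilde Q_m=Q+c_3z_m/K$ satisfies
$$E_{\tilde Q_m}h_m=E_Qh_m,\qquad D(\tilde Q_m\|Q_0)\le D_{r_j'}-c_4K^{-2}.$$
For the other indices put $\tilde Q_m=Q$.

Let $\mathcal T$ consist of the $\lceil N^{3/4}\rceil$ indices $m\ge1$ with the largest oscillations $\max h_m-\min h_m$, and let $w$ be the smallest of these oscillations. Put
$$\Sigma=h_0(j)+\sum_{m\in\mathcal T}\max h_m+\sum_{m\ge1,\ m\notin\mathcal T}E_Qh_m.$$
Every letter has $Q$-probability greater than $1/5$, and the sum outside $\mathcal T$ has variance at most $Nw^2$. So under $Q$, with probability tending to one, the statistic is at most $\Sigma-wN^{3/4}/6+wN^{2/3}$. Since it reaches $\tau$ with probability at least $1/(3K)$, we get $\tau\le\Sigma-wN^{2/3}$ for large $N$.

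Now consider the product law under which $X_0=j$, each $X_m$ with $m\in\mathcal T$ maximizes $h_m$, and the remaining $X_m$ have laws $\tilde Q_m$. By Chebyshev's inequality the test rejects with probability $1-o(1)$ under this law. Its relative entropy with respect to the hypothesis is at most
$$N(1-D_{r_j})+ND_{r_j'}-\tfrac12c_4K^{-2}N+o(N)\le(1-3\delta)N,$$
provided that $c$ is small enough, because $D_{r_j'}-D_{r_j}=O(\delta)$. By Assertion 1 the level is at least $e^{-(1-2\delta)N}$ for large $N$. ∎

## Appendix

**Assertion 1.** *Relative entropy does not increase when the same Markov kernel is applied to both measures. If $\mu$ has marginals $\mu_m$, then*
$$D\Big(\mu\,\Big\|\bigotimes Q_m\Big)=D\Big(\mu\,\Big\|\bigotimes\mu_m\Big)+\sum_mD(\mu_m\|Q_m).$$
*If $0\le\psi\le1$, $z>0$ and $E_Q\psi\le e^{-z}$, then $zE_\mu\psi\le D(\mu\|Q)+\ln2$.*

The first two statements are the data processing inequality and the chain rule. The third follows from the variational inequality $zE_\mu\psi\le D(\mu\|Q)+\ln E_Qe^{z\psi}$ and the bound $e^{z\psi}\le1+e^z\psi$.

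**Assertion 2** (Fan 1953). *Let $\mathcal V$ be a compact convex subset of a Hausdorff topological vector space and let $\mathcal C$ be a convex set. If $U:\mathcal V\times\mathcal C\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then*
$$\max_v\inf_\nu U(v,\nu)=\inf_\nu\max_vU(v,\nu).$$

**Assertion 3.** *Let $\lambda(w)=w\ln w-w+1$, $w>0$ and $t\ge1$. Then*
$$w\min(|\ln w|,t)^2\le3t\lambda(w),\qquad w(-\ln w-t)_+\le\frac{\lambda(w)}{2t},$$
*and $w\ln w\le3\lambda(w)$ if $w\ge e$.*

Indeed, put $z=|\ln w|$. For $w\le1$ we have $\lambda(w)=w(e^z-1-z)\ge wz^2/2$. For $w\ge1$ we have $\lambda(w)=w(e^{-z}-1+z)\ge wz^2/(2+z)$. The three inequalities follow from these bounds and from $(z-t)_+\le z^2/(4t)$.
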